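# FITZPATRICK FUNCTIONS OF POLYNOMIAL MONOTONE OPERATORS: A SUM THEOREM WITH SHARP DEPENDENCE ON THE DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzpatrick asked for a description of the Fitzpatrick function of a sum of monotone operators. Partial infimal convolution gives an upper bound, which is exact for continuous linear operators on a Hilbert space but not in general. We solve the problem up to a constant factor for continuous polynomial operators that are monotone on a whole Banach space. If the summands have degree at most $d$, then the upper bound overestimates the Fitzpatrick gap (the Fitzpatrick function minus the duality product) by a factor of at most $10d^2$. This factor does not depend on the space, the coefficients, or the number of summands. The order $d^2$ is optimal already for two operators on the plane, and no finite factor works for real-analytic operators. For cyclically monotone summands, the optimal order is $\log d$.

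The proof rests on a dimension-free quasi-triangle inequality for $\langle x-y,Ax-Ay\rangle$. This inequality also shows that every operator in our class is the sum of an affine skew operator and a rectangular one, that the domain of its Fitzpatrick function is an affine subspace, and that its Fitzpatrick family is a singleton exactly when it is affine skew.

**Key words.** Cyclic monotonicity, enlargement, Fitzpatrick function, Markov inequality, monotone operator, polynomial operator, rectangular operator, skew operator.

**AMS subject classifications.** 47H05, 47H60, 41A17, 90C25.

## 1. Introduction.

Our standing assumptions are that

$$X \text{ is a real Banach space with dual } X^* \text{ and pairing } \langle\cdot,\cdot\rangle, \text{ and } d\ge 2 \text{ is an integer.} \tag{1.1}$$

An operator $A\colon X\to 2^{X^*}$ is *monotone* if $\langle x-y,u-v\rangle\ge0$ for all $(x,u)$ and $(y,v)$ in its graph $\operatorname{gra}A$. Fitzpatrick [12] attached a convex function to each such operator.

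DEFINITION 1.1 (Fitzpatrick function and gap). *The* Fitzpatrick function *and the* Fitzpatrick gap *of $A$ at $(x,u)\in X\times X^*$ are*

$$F_A(x,u)=\langle x,u\rangle+G_A(x,u),\qquad G_A(x,u)=\sup_{(y,v)\in\operatorname{gra}A}\langle y-x,u-v\rangle. \tag{1.2}$$

The gap measures the failure of the inclusion $u\in Ax$. Its sublevel sets $A^\varepsilon x=\{u\mid G_A(x,u)\le\varepsilon\}$ are the enlargements of Burachik, Iusem, and Svaiter [11].

In [12, Problem 5.4], Fitzpatrick asked for the function of a sum. The definition gives

$$G_{A_1+\dots+A_m}(x,u)\le\inf_{u_1+\dots+u_m=u}\ \sum_{i=1}^m G_{A_i}(x,u_i). \tag{1.3}$$

Thus approximate values of the summands add up to an approximate value of the sum. The difficulty is the converse, which asks for an approximate value of the sum to be split. Bauschke, McLaren, and Sendov [6] showed that (1.3) can be strict for subdifferentials. Bauschke, Borwein, and Wang [4] proved equality for continuous linear operators on a Hilbert space under a closed range condition. Bauschke, Wang, and Yao [7] removed that condition and treated linear relations.

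*Our purpose is to reverse (1.3), up to a factor of optimal order, for all polynomial monotone operators.*

DEFINITION 1.2 (polynomial monotone operator). *We write $A\in\mathcal M_d(X)$ if $A\colon X\to X^*$ is monotone on all of $X$ and $Ax=\sum_{j=0}^d P_j(x,\dots,x)$, where each $P_j\colon X^j\to X^*$ is continuous and $j$-linear.*

Our main result states that, for $A_1,\dots,A_m\in\mathcal M_d(X)$,

$$\min_{u_1+\dots+u_m=u}\ \sum_{i=1}^m G_{A_i}(x,u_i)\ \le\ 10d^2\,G_{A_1+\dots+A_m}(x,u). \tag{1.4}$$

No symmetry, coercivity, closed range, or reflexivity is assumed.

For a single-valued monotone operator $A$, we use the notation

$$Q(x,y)=\langle x-y,Ax-Ay\rangle,\qquad D_x(h)=Q(x+h,x). \tag{1.5}$$

The Fenchel conjugate of a function $f$ is $f^*$, and its greatest convex minorant is $\operatorname{conv}f$. By (1.2),

$$G_A(x,u)=D_x^*(u-Ax). \tag{1.6}$$

If $A$ is linear, then $D_x$ is a convex quadratic form, and this is what drives [4]. For a nonlinear, nonsymmetric operator, $D_x$ need not be convex, and there is no convex potential to compare it with. We show that it is nevertheless convex up to a dilation of order $d^2$.

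Some of our tools have precedents for gradients on $\mathbb R^n$. Quasi-metrics built from convex functions are familiar from the theory of the Monge–Ampère equation [2]. Ahmadi, Chaudhry, and Zhang [1] compared a convex polynomial with its second-order Taylor term at a loss of order $d^2$. Slot, Steurer, and Wiedmer [13] split a convex polynomial into a linear part and a coercive part; Theorem 3.2 below is related in spirit. We do not use these results. Besides standard functional analysis, we need the following three facts, and Fact 4.3 for one application.

FACT 1.3. [12] *Let $A\colon X\to X^*$ be continuous and monotone. The* Fitzpatrick family *$\mathcal F_A$ is the set of convex lower semicontinuous functions on $X\times X^*$ that majorize $\langle\cdot,\cdot\rangle$ and agree with it on $\operatorname{gra}A$. Its smallest member is $F_A$.*

FACT 1.4 (Fenchel–Rockafellar). [14, Section 2.8] *Let $f_0$ be convex and proper on $X$. For $i=1,\dots,m$, let $X_i$ be a Banach space, let $L_i\colon X\to X_i$ be continuous and linear, and let $f_i\colon X_i\to\mathbb R$ be convex and continuous. Then*

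$$\Big(f_0+\sum_{i=1}^m f_i\circ L_i\Big)^*(v)=\min\Big\{\sum_{i=0}^m f_i^*(v_i)\ \Big|\ v_0+\sum_{i=1}^m L_i^*v_i=v\Big\}. \tag{1.7}$$

FACT 1.5 (Chebyshev, Markov). [9, Section 5.1] *Let $T_d$ be the Chebyshev polynomial, and let $p$ be a real polynomial of degree at most $d$ with $|p|\le1$ on $[-1,1]$. Then $|p(s)|\le T_d(|s|)$ for $|s|\ge1$, and $|p'|\le d^2$ on $[-1,1]$.*

Note that $T_d(1+2d^{-2})=\cosh(2d\operatorname{arsinh}(1/d))\le\cosh2$. Put $c_0=(1+\cosh 2)/2<2.39$. If $\deg p\le d$ and $0\le p\le M$ on $[a,b]$, then Fact 1.5, applied to $p-M/2$, gives

$$|p'|\le \frac{d^2M}{b-a}\ \text{ on }[a,b],\qquad M-c_0M\le p\le c_0M\ \text{ on }\Big[a-\frac{b-a}{d^2},\,b\Big]. \tag{1.8}$$

The paper is organized as follows.

- Section 2 proves the *three-point inequality* (Theorem 2.3) and deduces that $D_x$ is almost convex (Theorem 2.4).
- Section 3 determines the *domain* of $F_A$ (Theorem 3.2) and characterizes *skew operators* by their Fitzpatrick family (Theorem 3.3).
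- Section 4 treats *rectangularity*, *paramonotonicity*, and, in Hilbert space, the *range*.
- Section 5 contains the *sum theorem* (Theorem 5.1), which also allows linear compositions and a convex constraint.
- Section 6 shows that *$n$-cyclic monotonicity* lowers the exponent of $d$ from $2$ to at most $2/(n-1)$.
- Section 7 constructs *extremal examples*. The resulting sharp orders are collected in Theorem 7.5.

## 2. The three-point inequality.

We start on a line. Given $A\in\mathcal M_d(X)$ and $x,h\in X$, set

$$\varphi(t)=\langle h,A(x+th)-Ax\rangle. \tag{2.1}$$

This is a nondecreasing polynomial of degree at most $d$, with $\varphi(0)=0$ and $D_x(th)=t\varphi(t)$.

LEMMA 2.1. *Let $A\in\mathcal M_d(X)$, let $x,h\in X$, and let $t\in[0,1]$ and $s\in\mathbb R$. Then:*

(i) *$D_x(th)\le\min\{t,d^2t^2\}\,D_x(h)$ and $0\le\langle h,A'(x)h\rangle\le d^2D_x(h)$.*

(ii) *$D_x(sh)\le|s|\,T_d(1+2|s|)\,D_x(h)$.*

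(iii) *$\varphi(1)-\varphi(-d^{-2})\le c_0D_x(h)$.*

*Proof.* We have $0\le\varphi\le\varphi(1)=D_x(h)$ on $[0,1]$. Apply Fact 1.5 and (1.8). ☐

Different lines are linked by the following identity, which does not involve polynomials.

LEMMA 2.2. *Let $A\colon X\to X^*$, and let $z=\sum_i\lambda_ix_i=\sum_j\mu_jy_j$ be two finite convex combinations. Set $V_\lambda=\sum_i\lambda_i\langle x_i-z,Ax_i\rangle$, and define $V_\mu$ likewise. Then*

$$\sum_{i,j}\lambda_i\mu_jQ(x_i,y_j)=V_\lambda+V_\mu\qquad\text{and}\qquad V_\lambda=\tfrac12\sum_{i,j}\lambda_i\lambda_jQ(x_i,x_j). \tag{2.2}$$

*Proof.* Write $Q(x_i,y_j)=\langle x_i-y_j,Ax_i\rangle+\langle y_j-x_i,Ay_j\rangle$ and sum. The second formula is the case of two identical combinations. ☐

THEOREM 2.3 (three-point inequality). *Let $A\in\mathcal M_d(X)$. Then*

$$(\forall x,y,z\in X)\qquad Q(y,z)\le3d^2\big(Q(y,x)+Q(x,z)\big). \tag{2.3}$$

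*Proof.* After a translation, $x=0$. For $\varepsilon>0$, the origin is the convex combination of $y$ and $-\varepsilon y$ with weights $\varepsilon/(1+\varepsilon)$ and $1/(1+\varepsilon)$. The same holds for $z$ and $-\varepsilon z$. Apply Lemma 2.2 to these two combinations. The four terms on the left of the first identity are nonnegative, and we keep only the one containing $Q(y,z)$. This gives

$$\varepsilon\,Q(y,z)\le Q(y,-\varepsilon y)+Q(z,-\varepsilon z). \tag{2.4}$$

Take $\varepsilon=d^{-2}$. By Lemma 2.1(iii) with $h=y$,

$$Q(y,-\varepsilon y)=(1+\varepsilon)\big(\varphi(1)-\varphi(-\varepsilon)\big)\le(1+\varepsilon)c_0\,Q(y,0),$$

and likewise for $z$. Finally, $(1+d^2)c_0\le\frac54c_0d^2\le3d^2$. ☐

THEOREM 2.4 (almost convexity). *Let $A\in\mathcal M_d(X)$, let $x,h\in X$, and set $K=10d^2$. Then*

$$(\forall t\in[0,1/K])\qquad D_x(th)\le Kt^2\,(\operatorname{conv}D_x)(h). \tag{2.5}$$

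*In particular,*

$$K\,D_x(h/K)\le(\operatorname{conv}D_x)(h)\le D_x(h). \tag{2.6}$$

*Proof.* Translating the graph, we may assume that $x=0$ and $A0=0$. Write $D=D_0$. Let $h=\sum_i\lambda_ih_i$ be a convex combination, and set

$$\delta=\sum_i\lambda_iD(h_i),\qquad V=\delta-\sum_i\lambda_i\langle h,Ah_i\rangle.$$

By Lemma 2.2 and Theorem 2.3,

$$V=\tfrac12\sum_{i,j}\lambda_i\lambda_jQ(h_i,h_j)\le3d^2\delta.$$

With $\varphi$ as in (2.1), monotonicity yields

$$0\le\sum_i\lambda_iQ(h_i,th)=(1-t)\delta+tV-(1-t)\varphi(t). \tag{2.7}$$

Since $\varphi(0)=0$, the function $p(t)=(1-t)\varphi(t)/t$ is a polynomial of degree at most $d$. Set $a=1/(d^2+1)$. For $t\in[a,1]$, (2.7) gives

$$0\le p(t)\le\frac{1-t}{t}\,\delta+V\le4d^2\delta.$$

Because $a=(1-a)/d^2$, (1.8) extends this to $p\le4c_0d^2\delta$ on $[0,1]$. For $0\le t\le1/K\le1/40$, we conclude that

$$D(th)=\frac{t^2p(t)}{1-t}\le\tfrac{40}{39}\cdot4c_0d^2\,t^2\delta\le Kt^2\delta.$$

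Taking the infimum over all convex combinations proves (2.5). The choice $t=1/K$ gives (2.6). ☐

## 3. The Fitzpatrick function and skew operators.

In this section and the next, $A\in\mathcal M_d(X)$ and $D=D_0$. Let $L=A'(0)$, and let $S\colon X\to X^*$ be its *skew part*, given by $\langle k,Sh\rangle=\frac12(\langle k,Lh\rangle-\langle h,Lk\rangle)$. Define

$$Rx=Ax-A0-Sx,\qquad Y=Y_A=\operatorname{dom}D^*. \tag{3.1}$$

Then $R\in\mathcal M_d(X)$, and $R$ has the same function $Q$ as $A$. The next estimate says that $Q$ controls every component of $R$.

LEMMA 3.1. *For all $h,k\in X$, we have $|\langle k,Rh\rangle|\le4d^4\big(D(h)+D(k)\big)$.*

*Proof.* Assume that $A0=0$, and set $\delta=D(h)+D(k)$. The polynomial

$$\beta(t)=\langle h,A(tk)\rangle+t\langle k,Ah\rangle=D(h)+D(tk)-Q(h,tk)$$

has degree at most $d$. By Theorem 2.3 and Lemma 2.1(i), $(1-3d^2)\delta\le\beta\le\delta$ on $[0,1]$. Hence $|\beta'(0)|\le3d^4\delta$ by (1.8). Moreover,

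$$\langle k,Rh\rangle=\beta'(0)-\tfrac12\big(\langle k,Lh\rangle+\langle h,Lk\rangle\big).$$

Since $L$ is monotone, the last term has modulus at most $\frac12(\langle h,Lh\rangle+\langle k,Lk\rangle)\le\frac12d^2\delta$. ☐

THEOREM 3.2 (domain). *The set $Y$ is a linear subspace of $X^*$ containing $\operatorname{ran}R$, and*

$$\operatorname{dom}F_A=\{(x,u)\in X\times X^*\mid u\in A0+Sx+Y\}. \tag{3.2}$$

*Furthermore, $Y$ consists of the functionals that are bounded on $\{h\mid D(h)\le1\}$.*

*Proof.* Fix $x\in X$. Let $v\in\operatorname{dom}D_x^*$ and $\lambda\ge1$, and put $t=1/(\lambda d^2)$. By Lemma 2.1(i), $t\langle h,v\rangle\le D_x^*(v)+d^2t^2D_x(h)$ for all $h$. Multiplying by $\lambda/t$ gives $D_x^*(\lambda v)\le\lambda^2d^2D_x^*(v)$. Thus the convex set $\operatorname{dom}D_x^*$, which contains $0$, is a cone. It follows that

$$v\in\operatorname{dom}D_x^*\quad\Leftrightarrow\quad(\exists\,\alpha>0)(\forall h\in X)\ \ \langle h,v\rangle\le\alpha\big(1+D_x(h)\big). \tag{3.3}$$

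By Lemma 2.1(ii) with $s=-1$, this cone is symmetric, so it is a subspace.

If $v\in\operatorname{dom}D_y^*$, then Theorem 2.3 gives, for all $z\in X$,

$$\langle z-x,v\rangle\le\langle y-x,v\rangle+D_y^*(v)+3d^2\big(Q(z,x)+Q(x,y)\big).$$

By (3.3), $v\in\operatorname{dom}D_x^*$. Hence $\operatorname{dom}D_x^*=Y$ for every $x$. Lemma 3.1 and (3.3) show that $\operatorname{ran}R\subseteq Y$. Now (3.2) follows from (1.6).

Every $v\in Y$ is bounded on $\{D\le1\}$, by (3.3) applied to $\pm v$. Conversely, suppose that $|\langle\cdot,v\rangle|\le\alpha$ on this set. Lemma 2.1(i) shows that $h/(1+D(h))$ belongs to the set for every $h$. So (3.3) holds with $x=0$. ☐

The following result extends [4, Theorem 2.9]. Armeniakos and Daniilidis [3] have studied the same question for 3-cyclically monotone operators.

THEOREM 3.3. *Let $A\in\mathcal M_d(X)$. Then $\mathcal F_A$ is a singleton if and only if $A$ is affine skew, that is, $A=A0+S$.*

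*Proof.* "$\Leftarrow$": Here $D=0$, so $Y=\{0\}$ and $\operatorname{dom}F_A=\operatorname{gra}A$. Apply Fact 1.3.

"$\Rightarrow$": Let $f_y=\operatorname{conv}D_y$. Since $0\le f_y\le D_y$, this convex function is locally bounded and hence continuous. Define

$$H(x,u)=\sup_{y\in X}\big(\langle x,Ay\rangle+\langle y,u\rangle-\langle y,Ay\rangle+f_y(x-y)\big).$$

Then $H$ is convex and lower semicontinuous, and $H\ge F_A$. Also,

$$H(x,Ax)-\langle x,Ax\rangle=\sup_y\big(f_y(x-y)-Q(x,y)\big)\le0.$$

Thus $H\in\mathcal F_A$, and therefore $H=F_A$.

Take $v\in Y$, and set $\gamma=D^*(v)=F_A(0,A0+v)\ge0$. Choose $y_j$ with $\langle y_j,v\rangle-D(y_j)\to\gamma$. Since $H(0,A0+v)=\gamma$, we must have $f_{y_j}(-y_j)\to0$. By (2.6) and Lemma 2.1(ii),

$$D(y_j)=D_{y_j}(-y_j)\to0,$$

and hence also $D(2y_j)\to0$. Consequently,

$$\gamma\ge\langle2y_j,v\rangle-D(2y_j)\to2\gamma,$$

so $\gamma=0$. Then $t\langle h,v\rangle\le D(th)\le d^2t^2D(h)$ for all $h$ and all $t\in[0,1]$, which forces $v=0$. Hence $Y=\{0\}$, and $R=0$ by Theorem 3.2. ☐

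## 4. Rectangularity and range.

The operator $A$ is *rectangular* if $X\times\operatorname{ran}A\subseteq\operatorname{dom}F_A$; this property goes back to Brézis and Haraux [10]. It is *paramonotone* if $Q(x,y)=0$ implies $Ax=Ay$. For general maximal monotone operators, neither property implies the other [8]. Set

$$W=\{h\in X\mid(\forall v\in Y)\ \langle h,v\rangle=0\}.$$

LEMMA 4.1. *For $x,h\in X$, we have $Q(x+h,x)=0$ if and only if $h\in W$. In this case, $R(x+h)=Rx$.*

*Proof.* If $D_x(h)=0$, then $D_x$ vanishes on $\mathbb Rh$ by Lemma 2.1(ii). So $h$ annihilates $\operatorname{dom}D_x^*=Y$.

Conversely, let $h\in W$. Then $h$ annihilates $\operatorname{ran}R$, so $Q(x+h,x)=0$. For the same reason,

$$0\le Q(x+h,x-tk)=t\langle k,R(x+h)-R(x-tk)\rangle$$

for all $k\in X$ and $t>0$. Divide by $t$ and let $t\downarrow0$ to obtain $R(x+h)=Rx$. ☐

THEOREM 4.2. *Let $A\in\mathcal M_d(X)$. In the decomposition $A=A0+S+R$, the operator $R$ is rectangular and paramonotone. Moreover, the following are equivalent.*

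(i) *$A$ is rectangular.*

(ii) *$\operatorname{ran}S\subseteq Y$.*

(iii) *$A$ is bounded on $\{h\mid D(h)\le1\}$.*

*These conditions imply that $A$ is paramonotone. The converse holds if $Y$ is weak\* closed, in particular if $X$ is finite-dimensional.*

*Proof.* By (1.6) and the proof of Theorem 3.2, $\operatorname{dom}F_R=X\times Y\supseteq X\times\operatorname{ran}R$. So $R$ is rectangular, and it is paramonotone by Lemma 4.1.

"(i)$\Leftrightarrow$(ii)": By (3.2), $(x,Ay)\in\operatorname{dom}F_A$ if and only if $S(y-x)\in Y$.

"(ii)$\Leftrightarrow$(iii)": The polynomial $D$ is bounded on the unit ball, so Lemma 3.1 shows that $R$ is bounded on $\{D\le1\}$. By the uniform boundedness principle, $S$ is bounded on this set if and only if $h\mapsto\langle k,Sh\rangle=-\langle h,Sk\rangle$ is bounded on it for every $k$. By Theorem 3.2, this means that $Sk\in Y$ for every $k$.

Finally, Lemma 4.1 shows that $A$ is paramonotone if and only if $S$ vanishes on $W$. Since $S$ is skew, this says that $\operatorname{ran}S$ lies in $W^\perp$, which is the weak\* closure of $Y$. ☐

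For linear $A$, condition (iii) is cocoercivity. Thus Theorem 4.2 is the polynomial counterpart of [4, Proposition 4.8, Remark 4.11, and Theorem 4.12].

FACT 4.3. [5, Chapter 21] *Let $X$ be a Hilbert space, let $B\colon X\to X$ be continuous and monotone, and let $P$ be the projection of $\operatorname{dom}F_B$ onto the second factor. Then $\operatorname{int}P\subseteq\operatorname{ran}B\subseteq P\subseteq\overline{\operatorname{ran}}\,B$.*

THEOREM 4.4 (range). *Let $X$ be a Hilbert space, let $A\in\mathcal M_d(X)$, and set $Z=\operatorname{ran}S+Y$. Then $\overline{\operatorname{ran}}\,A=A0+\overline Z$, and $Ax=Ay$ if and only if $x-y\in Z^\perp$. Moreover,*

$$\operatorname{int}\operatorname{ran}A\ne\varnothing\quad\Leftrightarrow\quad Z=X\quad\Leftrightarrow\quad A\text{ is bijective.} \tag{4.1}$$

*Proof.* By (3.2), the set $P$ of Fact 4.3 is $A0+Z$. By Lemma 4.1, $Ax=Ay$ if and only if $x-y\in W\cap\ker S=Z^\perp$. All assertions follow, since a subspace with nonempty interior is the whole space. ☐

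## 5. The Fitzpatrick function of the sum.

Let $C\subseteq X$ be nonempty, closed, and convex, with normal cone operator $N_C$. For $i=1,\dots,m$, let $X_i$ be a real Banach space, let $L_i\colon X\to X_i$ be continuous and linear, and let $A_i\in\mathcal M_d(X_i)$. Set

$$A=\sum_{i=1}^mL_i^*A_iL_i,\qquad M=A+N_C. \tag{5.1}$$

For $x\in C$ and $u\in X^*$, define

$$\Gamma(x,u)=\inf\Big\{G_{N_C}(x,u_0)+\sum_{i=1}^mG_{A_i}(L_ix,u_i)\ \Big|\ u_0+\sum_{i=1}^mL_i^*u_i=u\Big\}. \tag{5.2}$$

If $C=X$ and every $L_i$ is the identity, this is the right side of (1.3).

THEOREM 5.1 (sum theorem). *For all $x\in C$ and $u\in X^*$, the infimum in (5.2) is attained, and*

$$G_M(x,u)\le\Gamma(x,u)\le10d^2\,G_M(x,u). \tag{5.3}$$

*Proof.* Put $v=u-Ax$ and $K=10d^2$. Let $f_0$ be the indicator function of $C-x$. For $y\in C$, we have $0\in N_Cy$ and $\langle y-x,w\rangle\ge0$ for all $w\in N_Cy$. Therefore

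$$G_{N_C}(x,\cdot)=f_0^*,\qquad G_M(x,u)=(f_0+D_x)^*(v), \tag{5.4}$$

where $D_x$ is formed with $A$.

Let $D^{(i)}$ be the function (1.5) of $A_i$ at $L_ix$, so that $D_x=\sum_iD^{(i)}\circ L_i$. Set

$$f_i=\operatorname{conv}D^{(i)},\qquad f=\sum_{i=1}^mf_i\circ L_i.$$

Each $f_i$ is continuous, because $0\le f_i\le D^{(i)}$. By (1.6), $f_i^*(v_i)=G_{A_i}(L_ix,A_iL_ix+v_i)$. Fact 1.4 now shows that the infimum in (5.2) is attained and that

$$\Gamma(x,u)=(f_0+f)^*(v). \tag{5.5}$$

Apply (2.6) to each $A_i$. Since $C-x$ is convex and contains $0$, we obtain

$$(\forall h\in X)\qquad K\,(f_0+D_x)(h/K)\le(f_0+f)(h)\le(f_0+D_x)(h).$$

The conjugate of the left side is $K(f_0+D_x)^*$. Taking conjugates and using (5.4) and (5.5) gives (5.3). ☐

For affine operators, the functions $D^{(i)}$ are already convex, and the same proof gives equality, as in [4, 7].

Theorem 5.1 yields a sum rule for enlargements. It also shows that a small Minty gap in a variational inequality can always be certified summand by summand.

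COROLLARY 5.2. *Let $A_1,\dots,A_m\in\mathcal M_d(X)$, let $A=\sum_iA_i$, and let $\varepsilon\ge0$.*

(i) *If $u\in A^\varepsilon x$, then $u\in A_1^{\varepsilon_1}x+\dots+A_m^{\varepsilon_m}x$ for some $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i\le10d^2\varepsilon$.*

(ii) *If $x\in C$ and $\sup_{y\in C}\langle x-y,Ay\rangle\le\varepsilon$, then there are $\varepsilon_i\ge0$ and $u_i\in A_i^{\varepsilon_i}x$ such that*

$$\sup_{y\in C}\Big\langle x-y,\sum_iu_i\Big\rangle+\sum_i\varepsilon_i\le10d^2\varepsilon.$$

(iii) *$Y_A=Y_{A_1}+\dots+Y_{A_m}$.*

*Proof.* Apply Theorem 5.1 with $C=X$ for (i), with $u=0$ for (ii), and with $C=X$ and $x=0$ for (iii). ☐

No closure is needed in (iii). In Hilbert space, (iii) and (4.1) give a necessary and sufficient condition for the sum to be surjective, whether or not any summand is rectangular.

REMARK 5.3 (beyond polynomials). *Let $\varepsilon\in\,]0,1]$. Suppose that each $A_i$ is merely continuous and monotone on $X_i$, and satisfies*

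$$(\forall x)(\forall h)\qquad Q(x-\varepsilon h,x)\le\varepsilon\,Q(x+h,x). \tag{5.6}$$

*Then Theorem 5.1 holds with $10/\varepsilon^2$ in place of $10d^2$.*

Indeed, (5.6) gives $\varphi(1)-\varphi(-\varepsilon)\le2\varphi(1)$. So (2.4) yields the three-point inequality with constant $4/\varepsilon$, and (2.7) gives $\varphi(t)\le2\delta$ for $t=\varepsilon/5$. Put $s=\varepsilon t/(1+\varepsilon)\ge\varepsilon^2/10$. Applying (5.6) at $sh$ with increment $(t-s)h$ gives $2\varphi(s)\le\varphi(t)$. Hence $\varphi(\varepsilon^2/10)\le\delta$. This proves (2.6) with $K=10/\varepsilon^2$, which is all that the proof of Theorem 5.1 requires.

## 6. Cyclic monotonicity.

An operator $A\colon X\to X^*$ is *$n$-cyclically monotone* if

$$\sum_{l=1}^n\langle x_{l+1}-x_l,Ax_l\rangle\le0\qquad\text{whenever }x_{n+1}=x_1. \tag{6.1}$$

It is *cyclically monotone* if this holds for every $n$. For each $n$, rotators of the plane are examples that satisfy (6.1) for $n$ but not for $n+1$ [4, Section 7]. We now show that the constant in the sum theorem improves along this scale.

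THEOREM 6.1. *In the setting of Theorem 5.1, suppose that every $A_i$ is $n$-cyclically monotone, where $n\ge3$. Then*

$$\Gamma(x,u)\le\Big(1+(n-1)\big((40d^2)^{1/(n-1)}-1\big)\Big)\,G_M(x,u). \tag{6.2}$$

*If every $A_i$ is cyclically monotone, then $\Gamma(x,u)\le\big(1+\ln(40d^2)\big)G_M(x,u)$.*

*Proof.* Set $\rho=(40d^2)^{1/(n-1)}$ and $t_l=\rho^{\,l+1-n}$ for $l=1,\dots,n-1$. Thus $t_{n-1}=1$.

First consider one $n$-cyclically monotone operator $B$ with $B0=0$, and a convex combination $h=\sum_j\lambda_jh_j$. Apply (6.1) to the cycle $0,t_1h,\dots,t_{n-2}h,h_j$ and average over $j$. The result is

$$\sum_{l=1}^{n-2}(t_{l+1}-t_l)\langle h,B(t_lh)\rangle\le\sum_j\lambda_j\langle h_j,Bh_j\rangle.$$

Now use the notation of the proof of Theorem 5.1. Fix $h\in C-x$, and let $\varphi$ be given by (2.1) for the operator $A$ in (5.1). Apply the last inequality to $A_i(L_ix+\cdot)-A_iL_ix$ and the vector $L_ih$. Taking infima over convex combinations and summing over $i$, we get

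$$\sum_{l=1}^{n-2}(t_{l+1}-t_l)\varphi(t_l)\le f(h). \tag{6.3}$$

We may assume that $\gamma=G_M(x,u)$ is finite. Put $U=\langle h,v\rangle$. By (5.5), it suffices to bound $U-f(h)$ when $U>f(h)$. By (5.4),

$$(\forall t\in\,]0,1])\qquad\varphi(t)\ge U-\gamma/t. \tag{6.4}$$

At $t=1/(20d^2)$, summing (2.5) over $i$ gives $\varphi(t)\le f(h)/2\le U/2$. Together with (6.4), this yields $U\le40d^2\gamma=\rho^{n-1}\gamma$. Inserting (6.4) into (6.3), we obtain

$$U-f(h)\le t_1U+(n-2)(\rho-1)\gamma\le\big(\rho+(n-2)(\rho-1)\big)\gamma.$$

This proves (6.2). For the last assertion, let $n\to\infty$. ☐

## 7. Extremal operators in the Euclidean plane.

Our examples are built from the Fejér kernel. For an integer $\ell\ge2$, set

$$b=\ell^2,\qquad\sigma(t)=\frac{1-T_\ell(1-2t/b)}{2t}=\prod_{j=1}^{\ell-1}\Big(1-\frac{t}{b\sin^2(j\pi/\ell)}\Big). \tag{7.1}$$

We also allow $\ell=\infty$, in which case $b=\infty$ and $\sigma(t)=e^{-t}$. In both cases, $E=\sigma^6$ is nonnegative and satisfies

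$$\begin{aligned}&E(t)\le\min\{1,t^{-6}\}&&\text{for }0<t<b,\\&E(t)\ge3^{-6}&&\text{for }0\le t\le1,\\&E(t)\le E(s)&&\text{for }s\le-|t|.\end{aligned} \tag{7.2}$$

For $\ell=\infty$ this is clear. For finite $\ell$, the third line follows from the product in (7.1). The first two follow from

$$\sigma(b\sin^2\theta)=\frac{\sin^2\ell\theta}{\ell^2\sin^2\theta},\qquad\theta\in\,]0,\pi/2].$$

For the second line, note that $\ell\sin\theta\le1$ implies $\ell\theta\le\pi/2$, so the quotient is then at least $4/\pi^2>1/3$.

Define

$$g(t)=\int_t^b(s-t)E(s)\,ds,\qquad p(t)=-2\int_t^b(1+s^2)E(s)\,ds,$$

and consider the following operators on $\mathbb R^2$:

$$A(w,r)=\begin{pmatrix}p(w)+p(w+r)+r\,g'(w)\\p(r)+p(w+r)-g(w)\end{pmatrix},\qquad B(w,r)=\begin{pmatrix}w-r\\r-w\end{pmatrix}. \tag{7.3}$$

The terms containing $g$ form the saddle operator of the Lagrangian $r\,g(w)$, which is monotone for $r\ge0$. The terms containing $p$ restore monotonicity for $r<0$. The operator $B$ is linear, symmetric, and monotone.

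PROPOSITION 7.1. *The operator $A$ is monotone. It is a polynomial of degree at most $6\ell-3$ if $\ell<\infty$, and it is real-analytic if $\ell=\infty$.*

*Proof.* Only monotonicity needs an argument. Since $g''=E$, the quadratic form of $A'(w,r)$ at $(\xi,\zeta)$ is

$$\big(p'(w)+rE(w)\big)\xi^2+p'(r)\zeta^2+p'(w+r)(\xi+\zeta)^2, \tag{7.4}$$

where $p'(t)=2(1+t^2)E(t)$. If $r\ge-2(1+w^2)$, all three coefficients are nonnegative.

Otherwise $r\le-4|w|$. Then both $t=r$ and $t=w+r$ satisfy $t\le-|r|/2\le-|w|$. By (7.2), $p'(t)\ge4|t|E(w)\ge2|r|E(w)$ for these $t$. Since $\zeta^2+(\xi+\zeta)^2\ge\xi^2/2$, the form (7.4) is again nonnegative. ☐

PROPOSITION 7.2. *We have $G_{A+B}(0,0)\le200$, whereas*

$$(\forall v\in\mathbb R^2)\qquad G_A(0,v)+G_B(0,-v)\ge3^{-6}\,b/4. \tag{7.5}$$

*Proof.* Put $k(w)=g(w)-wg'(w)=\int_w^bsE(s)\,ds$. For $z=(w,r)$,

$$-\langle z,Az\rangle=-w\,p(w)-r\,p(r)-(w+r)\,p(w+r)+r\,k(w). \tag{7.6}$$

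By (7.2), every $t\ge0$ satisfies

$$-t\,p(t)\le2\int_0^bs(1+s^2)E(s)\,ds\le3,\qquad t\,k(t)\le\int_0^bs^2E(s)\,ds\le1.$$

Also $-4\le p(0)\le0$ and $0\le g(0)\le1$. So both components of $A0$ lie in $[-9,0]$.

The gap $G_{A+B}(0,0)$ is the supremum of $-\langle z,Az\rangle-(w-r)^2$. By monotonicity, $-\langle z,Az\rangle\le-\langle z,A0\rangle$. We distinguish three cases.

- If $w\le0$ and $r\le0$, the expression is at most $0$.
- If $0\le r\le2w$, it is at most $11$, by (7.6).
- Otherwise $|w|+|r|\le3|w-r|$, and the expression is at most $27|w-r|-|w-r|^2\le200$.

For (7.5), let $\rho\le b$ be a positive real number. Set $z_1=(\rho,0)$, $z_2=(0,\rho)$, and $z_0=\frac12(z_1+z_2)$. Since $p(\rho)\le0$, (7.6) gives $-\langle z_1,Az_1\rangle\ge0$ and $-\langle z_2,Az_2\rangle\ge\rho\,g(0)$. Testing $G_A$ at $z_1$ and $z_2$ and averaging, we get

$$G_A(0,v)\ge\langle z_0,v\rangle+\tfrac12\rho\,g(0).$$

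Since $Bz_0=0$, we also have $G_B(0,-v)\ge-\langle z_0,v\rangle$. Add these inequalities, use $g(0)\ge3^{-6}/2$, and let $\rho\uparrow b$. ☐

PROPOSITION 7.3. *Let $\ell<\infty$, $z_1=(b,0)$, and $z_2=(0,b)$. For the operator $A$ in (7.3),*

$$Q(z_1,0)+Q(0,z_2)\le18b\qquad\text{and}\qquad Q(z_1,z_2)\ge3^{-6}b^2. \tag{7.7}$$

*Proof.* We have just seen that $\langle z_i,Az_i\rangle\le0$, so $Q(z_i,0)\le-\langle z_i,A0\rangle\le9b$. Next, $Az_1=(0,p(0))$ and $Az_2=(p(0)+bg'(0),-g(0))$. Hence

$$Q(z_1,z_2)=-b^2g'(0)+b\big(-2p(0)-g(0)\big).$$

Here $-g'(0)=\int_0^bE\ge3^{-6}$ and $-2p(0)\ge g(0)$. ☐

The cyclically monotone case is settled on the real line, where every monotone operator is cyclically monotone.

PROPOSITION 7.4. *For each $m\ge1$, there are nondecreasing polynomials $a_1,\dots,a_m$ on $\mathbb R$, of degree at most $6\cdot2^m$, such that $G_{a_1+\dots+a_m}(0,0)\le4$ and*

$$\sum_{j=1}^mG_{a_j}(0,u_j)\ge3^{-6}\,m/8\qquad\text{whenever }\sum_ju_j=0. \tag{7.8}$$

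*Proof.* Let $E_j$ be the function $E$ for $\ell=2^j$, and set

$$a_j(t)=-4^j\int_{4^jt}^{4^j}E_j(s)\,ds.$$

For $t\notin\,]0,1[$, we have $-t\,a_j(t)\le0$. For $t\in\,]0,1[$ and $s_j=4^jt$, (7.2) gives $-t\,a_j(t)\le\min\{2s_j,s_j^{-4}\}$. Summing two geometric series shows that $-t\sum_ja_j(t)\le4$, which is the first assertion.

At $t_j=4^{-j}/2$ we have $-t_ja_j(t_j)\ge3^{-6}/4$, while $a_j(1)=0$. The point $\frac12$ is a convex combination of $t_j$ and $1$ in which $t_j$ has weight at least $\frac12$. Testing the gap at these two points gives

$$G_{a_j}(0,u_j)\ge u_j/2+3^{-6}/8.$$

Sum over $j$. ☐

We can now state the sharp form of our results.

THEOREM 7.5. *There is an absolute constant $c>0$ with the following properties. In (i)–(iii), the best constants are taken over all real Banach spaces $X$ and all operators in $\mathcal M_d(X)$.*

(i) *The best constant in the three-point inequality (2.3) lies between $cd^2$ and $3d^2$.*

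(ii) *The best constant in the sum inequality (1.4) lies between $cd^2$ and $10d^2$. The lower bound holds already for two operators on $\mathbb R^2$, one of which is linear and symmetric.*

(iii) *For an arbitrary number of cyclically monotone summands, the best constant in (1.4) lies between $c\ln d$ and $1+\ln(40d^2)$.*

(iv) *There are a real-analytic monotone operator $A$ and a linear symmetric monotone operator $B$ on $\mathbb R^2$ such that $F_{A+B}(0,0)<+\infty$, while $F_A(0,v)+F_B(0,-v)=+\infty$ for every $v$.*

*Proof.* The upper bounds are Theorems 2.3, 5.1, and 6.1. For $d\ge12$, the lower bounds follow from Propositions 7.1–7.3 with $\ell=\lfloor d/6\rfloor$, and from Proposition 7.4 with $m=\lfloor\log_2(d/6)\rfloor$. For $d<12$, the identity operator shows that each best constant is at least $1$, so it suffices to decrease $c$. Item (iv) follows from Propositions 7.1 and 7.2 with $\ell=\infty$. ☐

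REMARK 7.6. *Theorem 7.5 gives the optimal order at the two ends of the scale of cyclic monotonicity. For $3\le n<\infty$, we have proved only the upper bound (6.2), and we do not know the optimal exponent of $d$.*

## REFERENCES

[1] A. A. Ahmadi, A. Chaudhry, and J. Zhang, "Higher-order Newton methods with polynomial work per iteration," *Advances in Mathematics*, vol. 452, 2024.

[2] H. Aimar, L. Forzani, and R. Toledano, "Balls and quasi-metrics: a space of homogeneous type modeling the real analysis related to the Monge–Ampère equation," *Journal of Fourier Analysis and Applications*, vol. 4, pp. 377–381, 1998.

[3] S. Armeniakos and A. Daniilidis, "Characterizing maximal monotone operators with unique representation," arXiv:2510.09368, 2025.

[4] H. H. Bauschke, J. M. Borwein, and X. Wang, "Fitzpatrick functions and continuous linear monotone operators," *SIAM Journal on Optimization*, vol. 18, pp. 789–809, 2007.

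[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer, 2017.

[6] H. H. Bauschke, D. A. McLaren, and H. S. Sendov, "Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick," *Journal of Convex Analysis*, vol. 13, pp. 499–523, 2006.

[7] H. H. Bauschke, X. Wang, and L. Yao, "Monotone linear relations: maximality and Fitzpatrick functions," *Journal of Convex Analysis*, vol. 16, pp. 673–686, 2009.

[8] H. H. Bauschke, X. Wang, and L. Yao, "Rectangularity and paramonotonicity of maximally monotone operators," *Optimization*, vol. 63, pp. 487–504, 2014.

[9] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer-Verlag, 1995.

[10] H. Brézis and A. Haraux, "Image d'une somme d'opérateurs monotones et applications," *Israel Journal of Mathematics*, vol. 23, pp. 165–186, 1976.

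[11] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, "Enlargement of monotone operators with applications to variational inequalities," *Set-Valued Analysis*, vol. 5, pp. 159–180, 1997.

[12] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[13] L. Slot, D. Steurer, and M. Wiedmer, "Hesse's redemption: efficient convex polynomial programming," arXiv:2511.03440, 2025.

[14] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
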